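# Exact small-noise event rates of MPC for invertible controllable plants, and their attainment with Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Event-triggered model predictive control (MPC) applies each input sequence in open loop until an event calls for a new one. This paper determines how rare the events can be. We consider smooth invertible plants that are controllable within bounded constraints, additive noise of size $\sigma$, and a bound $c$ on the average cost that exceeds the noise-free optimum. For controllers with a threshold on the prediction error, the least worst-case event rate is $(\Lambda(c)^++o(1))/\log(1/\sigma)$ as first $\sigma$ and then the threshold tend to zero. Here $\Lambda(c)$ is the infimum of the top Lyapunov exponent over controlled periodic orbits of cost below $c$. Under a controllability condition on the Jacobians, which we call twisting, the law holds for all triggering rules, and $\Lambda(c)$ is the least average log-determinant of the Jacobian divided by the state dimension. If $\Lambda(c)<0$ and the noise is small, one input sequence suffices forever, even when every equilibrium is unstable. Finally, suppose that the unknown dynamics has a known norm bound for a squared exponential kernel, and that the plant starts at a known equilibrium with a known locally stabilizing gain. For small noise, a Gaussian process controller then attains the same rate after an experiment of polylogarithmic length, without violating the constraints.

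## I. Introduction

Model predictive control (MPC) handles constraints by solving an optimal control problem (OCP) whenever it takes a new measurement into account. Event-triggered MPC economizes on these solutions. It applies the last input sequence in open loop until an event, typically a large prediction error, calls for a new one [2]–[4].

Onoue, Hashimoto and Wachi [1] extended this scheme to unknown plants. They learn the dynamics by Gaussian process (GP) regression and derive triggering thresholds from recursive feasibility under a terminal constraint. In their simulation, the number of triggers per task drops from 11 to 1 as data accumulate. Their theorems do not say how far this number can drop. They also rest on a norm bound that, for a scalar state, forces $|\partial f/\partial x|\le1$. Three questions remain. How many events are unavoidable at a given performance? Which property of the plant decides this number? Can a controller that must learn the plant attain it?

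Along a fixed trajectory with Lyapunov exponent $\lambda>0$, an error of size $\sigma$ becomes large after about $\log(1/\sigma)/\lambda$ steps. In a nonlinear plant, however, the controller chooses the trajectory and therefore the exponent. It can also adapt its plans and triggering rule to the whole past, and nonlinear effects may stop errors from growing. A fundamental limit must account for all of these possibilities.

Our contributions concern smooth invertible plants that are controllable within bounded constraints, and cost levels $c$ above the noise-free optimum.

1. We determine the minimal worst-case event rate of controllers with a prediction-error threshold, in the limit of small noise and then small threshold (Theorem 2). To first order it is $\Lambda(c)^+/\log(1/\sigma)$, where $\Lambda(c)$ is the least top Lyapunov exponent available at cost below $c$.
2. For twisting plants (Definition 3), we remove every restriction on the triggering rule and show that only volume growth matters (Theorem 4). The constant is then the value of an ordinary average-cost problem with stage cost $\frac1n\log|\det D_xf|$. Under a regularity condition on the constraints, the lower bound also holds almost surely for uniform random noise.
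3. We give a GP-based controller that attains this rate as $\sigma\to0$ (Theorem 3). It needs a norm bound for the squared exponential (SE) kernel, an equilibrium to start from and a locally stabilizing gain. The norm bound may be arbitrarily large, and no reset is used.

These results are asymptotic, and how small $\sigma$ must be depends on the plant. They count events, and we make no claim about the time needed to solve one OCP.

*Related works*: Analyses of event- and self-triggered MPC bound the inter-event times of particular designs [2]–[5]. Average inter-sample times of given linear event-triggered loops are computed in [6], and necessary transmission rates for linear plants are derived in [7]. We are not aware of earlier matching bounds on the event rate of nonlinear MPC. Maximizing the open-loop horizon, as our OCP does, is standard in self-triggered MPC [5].

The closest fundamental limits count bits [8]–[12]. From that literature we take the use of periodic orbits for upper bounds [8], [10] and of volume growth for lower bounds [9], [11]. In our problem the controller sees exact states, so bit counts give no bound, and the governing quantity is the largest exponent rather than the sum of the positive ones.

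Lemma 5 uses the rescaling idea of Yomdin [13]. Proposition 1 adapts a construction of Bochi and Viana [14] and of Bochi and Morris [15], which turns expanding directions into contracting ones. The formula in [15] describes the lower spectral radius under small perturbations of a set of matrices. Here the plant is fixed and a cost constraint must be kept. Open-loop stabilization by periodic inputs is known in vibrational control [16].

Learning-based MPC with deterministic kernel bounds appears in [1], [17], and safe near-optimal control with GPs in [18]. These works do not minimize the event rate. Lemma 1 is a simplified form of the bound of [19] used in [1]. Lemma 2 combines a polynomial inequality of [20] with extrapolation of analytic functions, as in [21].

*Notation*: We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B(x,\delta)$ for a closed ball, $\oplus$ for the Minkowski sum and $\rho(A)$ for the spectral radius. We set $a^+=\max\{a,0\}$ and
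$$L=\log(1/\sigma),\qquad 0<\sigma<1 .$$
Positive constants $C$ may change from line to line. They never depend on the noise level, the data, the time or the controller.

## II. Preliminaries

### A. Gaussian process regression

Let $\mathsf k(z,z')=\exp(-\frac12(z-z')^\top P(z-z'))$ be an SE kernel on $\mathbb R^d$, with $P$ positive definite, and let $\mathcal H$ be its reproducing kernel Hilbert space. For inputs $z_1,\dots,z_N$, let $\mathsf K$ be the Gram matrix and $\mathsf k_N(z)=(\mathsf k(z,z_i))_{i\le N}$. The GP weights and the posterior variance are
$$a(z)=(\mathsf K+\sigma^2I)^{-1}\mathsf k_N(z),\qquad s_N(z)^2=1-\mathsf k_N(z)^\top a(z).$$
Put $\psi_z=\mathsf k(\cdot,z)-\sum_ia_i(z)\mathsf k(\cdot,z_i)$. Direct expansion gives
$$\|\psi_z\|_{\mathcal H}^2+\sigma^2\|a(z)\|^2=\psi_z(z)=s_N(z)^2,\qquad \psi_z(z_i)=\sigma^2a_i(z).\tag{1}$$

### B. Exterior powers

Let $A\in\mathbb R^{n\times n}$ have eigenvalues $\mu_1,\dots,\mu_n$, ordered by decreasing modulus. The eigenvalues of its exterior power $\wedge^jA$ are the products of $j$ of the $\mu_i$ with distinct indices, so $\rho(\wedge^jA)=|\mu_1\cdots\mu_j|$. The map $A\mapsto\wedge^jA$ is multiplicative, $\|\wedge^jA\|\le\|A\|^j$, and $\wedge^nA=\det A$. Also, $\wedge^jA=0$ if $A$ has rank less than $j$. We use Gelfand's formula $\|A^q\|^{1/q}\to\rho(A)$ throughout.

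## III. Problem formulation

### A. System description

The plant is
$$x(t+1)=f(x(t),u(t))+w(t),\qquad \|w(t)\|\le\sigma,\qquad x(0)=x_{\rm init},\tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$ and $d=n+n_u$. The constraint is $(x(t),u(t))\in\mathcal Z$, where $\mathcal Z\subset\mathbb R^d$ is bounded and open. The stage cost $h:\mathbb R^d\to\mathbb R$ is continuous.

**Assumption 1.** The map $f$ is $C^\infty$ on $\mathbb R^d$, and $D_xf$ is nonsingular on $\overline{\mathcal Z}$. For each $u$, the map $f(\cdot,u)$ is injective on $\{x:(x,u)\in\mathcal Z\}$. □

Sampling a smooth complete differential equation gives such a map. We fix $K\ge1$ that bounds $\|D_xf\|$ and $\|(D_xf)^{-1}\|$ on $\overline{\mathcal Z}$.

**Definition 1.** A *path* of length $|\gamma|=p\ge0$ is a sequence $\gamma=(x_0,u_0,\dots,u_{p-1},x_p)$ with $(x_i,u_i)\in\mathcal Z$ and $x_{i+1}=f(x_i,u_i)$ for $i<p$. Its cost and its Jacobian are
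$$h(\gamma)=\sum_{i<p}h(x_i,u_i),\qquad A(\gamma)=D_xf(x_{p-1},u_{p-1})\cdots D_xf(x_0,u_0).$$
It is *closed* if $p\ge1$ and $x_p=x_0$. A *loop* is a closed path that starts at the point $\bar x$ of Assumption 2. □

**Assumption 2.** (a) There is an equilibrium $(\bar x,\bar u)\in\mathcal Z$ with controllable linearization $(\bar A,\bar B)$.

(b) For some $\ell\ge1$, the middle state of every path of length $2\ell$ can be reached from $\bar x$, and steered to $\bar x$, by paths of length $\ell$.

(c) Some path leads from $x_{\rm init}$ to $\bar x$. □

Part (b) exempts states from which a constraint violation is imminent. The next assumption is used only for learning.

**Assumption 3.** We have $f=f_0+g$, where $f_0$ is known and every component of $g$ has $\mathcal H$-norm at most a known number $b$. □

### B. Goal of this paper

**Definition 2.** An *event-triggered controller* generates event times $0=t_0<t_1<\cdots$, with $t_{k+1}=\infty$ if no further event occurs. Whether $t$ is an event time is an arbitrary function of $x(0),\dots,x(t)$. At $t_k$ the controller selects inputs $u(j|t_k)$ and predictions $\hat x(j|t_k)$ as arbitrary functions of $x(0),\dots,x(t_k)$. It applies
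$$u(t_k+j)=u(j|t_k),\qquad 0\le j<t_{k+1}-t_k .$$

The controller is *admissible* if, for every noise sequence, the constraint always holds and
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}h(x(t),u(t))\le c .$$
It has *threshold* $\delta\in(0,\infty]$ if $\|x(t_k+j)-\hat x(j|t_k)\|\le\delta$ whenever $0<j<t_{k+1}-t_k$. □

Such a controller may know $f$ and may monitor the state at every step. The value $\delta=\infty$ places no restriction on the triggering rule. Every update of the input sequence counts as an event, including updates inside a terminal set.

Let $M(T)$ be the number of events before time $T$. The *event rate* of a controller is $\sup_w\limsup_{T}M(T)/T$. Our goal is to determine
$$r_\delta(\sigma,c)=\text{the infimum of the event rates of admissible controllers with threshold }\delta,$$
and to attain it without knowing $g$.

For a loop $\gamma$, put
$$\bar h(\gamma)=\frac{h(\gamma)}{|\gamma|},\qquad \chi_j(\gamma)=\frac{\log\rho(\wedge^jA(\gamma))}{|\gamma|}.$$
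Thus $\chi_j$ is the sum of the $j$ largest Lyapunov exponents of the periodic orbit. Let $c_0=\inf_\gamma\bar h(\gamma)$. For $c>c_0$, define
$$\Lambda_j(c)=\inf\{\chi_j(\gamma)/j:\ \gamma\text{ a loop},\ \bar h(\gamma)<c\},\qquad \Lambda=\Lambda_1 .\tag{3}$$
Then $\log K\ge\Lambda_1\ge\dots\ge\Lambda_n\ge-\log K$.

## IV. Event-triggered MPC strategy

### A. Learning dynamics with Gaussian processes

Given transitions $y_i=f(z_i)+w_i$ with $\|w_i\|\le\sigma$, define
$$\hat f(z)=f_0(z)+\sum_{i=1}^Na_i(z)\big(y_i-f_0(z_i)\big),\qquad \varepsilon=\sigma+\sqrt{n(b^2+N)}\,\sup_{\mathcal Z}s_N .\tag{4}$$

**Lemma 1.** Under Assumption 3,
$$\sup_{\mathcal Z}\|f-\hat f\|+\sigma\le\varepsilon .\tag{5}$$
□

For the SE kernel, data from a small cube control the posterior variance on all of $\mathcal Z$.

**Lemma 2.** There are an integer $\nu$ and a constant $C$, depending only on $\mathsf k$ and $\mathcal Z$, with the following property. Let $q\ge1$ be an integer, and divide a cube $Q\subset\mathcal Z$ of half-width $\varrho\le1$ into $(\nu q)^d$ equal subcubes. If each subcube contains a data input, then
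$$\sup_{\mathcal Z}s_N\le(C/\varrho)^q\big(\sigma+(q!)^{-1/2}\big).$$
□

Both lemmas are proved in Appendix A.

### B. Optimal control problem

For $\varepsilon<1$, we use the threshold and the terminal set
$$\hat\delta=1/\log(1/\varepsilon),\qquad \mathcal X_f=\mathbb B(\bar x,\hat\delta^2).$$
Inputs $u_0,u_1,\dots$ generate predictions and uncertainty sets from $\hat x_0=x(t_k)$ and $X_0=\{x(t_k)\}$ by
$$\hat x_{j+1}=\hat f(\hat x_j,u_j),\qquad X_{j+1}=\hat f(X_j,u_j)\oplus\mathbb B(0,\varepsilon).$$
The OCP at $t_k$ asks for the longest certified plan:
$$\begin{aligned}
&\text{maximize } H\in\{1,\dots,\lfloor1/\varepsilon\rfloor\}\cup\{\infty\}\ \text{ over }H\text{ and }(u_j)_{j<H}\\
&\text{s.t. } X_j\times\{u_j\}\subset\mathcal Z,\quad X_j\subset\mathbb B(\hat x_j,\hat\delta)\quad(j<H),\\
&\phantom{\text{s.t. }}\frac1H\sum_{j<H}\sup_{x\in X_j}h(x,u_j)\le c,\qquad X_H\subset\mathcal X_f .
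\end{aligned}\tag{6}$$
For $H=\infty$, the average is read as an upper limit and the terminal constraint is dropped. Let $H_k$ be the optimal horizon. Ties between plans are broken by any fixed rule.

### C. Event-triggered condition

The next event time is
$$t_{k+1}=t_k+\inf\{j\ge1:\ j=H_k\ \text{ or }\ \|x(t_k+j)-\hat x_j\|>\hat\delta\}.\tag{7}$$
Under (5), the error test never fires before the horizon expires. The lower bounds below show that, in the cases they cover, a more elaborate trigger would gain nothing to first order.

### D. Proposed event-triggered MPC algorithm

**Algorithm 1.**

*Input:* $\mathcal Z,h,c,\sigma$; the prior $(f_0,\mathsf k,b)$; the equilibrium $(\bar x,\bar u)$; a gain $G$ with $\rho(\bar A+\bar BG)<1$. The plant starts at $\bar x$.

*[Learning phase]*

1. Put $\alpha=1/\log L$. Let $\mathcal V$ be the grid of spacing $\alpha/\lceil L\rceil$ in $[-\alpha,\alpha]^{(n+1)n_u}$. In this phase, use $u=\bar u+G(x-\bar x)+v$.
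2. For each $(v_0,\dots,v_n)\in\mathcal V$, apply $v=v_0,\dots,v_n$ in consecutive steps and store the last of these transitions. Then apply $v=0$ for $\lceil L\rceil$ steps.
3. Compute $\hat f$ and $\varepsilon$ from (4).

*[Execution phase]*

4. Solve (6) at the current state, apply the plan until the event (7), and repeat.

We count every step of the learning phase as an event.

**Lemma 3.** Let Assumptions 1–3 hold. For all small $\sigma$ and every noise sequence, the learning phase satisfies the constraint, lasts $O(L^{(n+1)n_u+1})$ steps and ends in $\mathcal X_f$. Moreover, $\log(1/\varepsilon)=(1-o(1))L$ as $\sigma\to0$, uniformly in the noise. □

The proof is in Appendix B.

## V. Analysis

### A. Recursive feasibility

**Theorem 1.** Let Assumptions 1 and 2 hold, let $c>c_0$, and let $\lambda>\Lambda(c)$ be nonzero. There is $\varepsilon_0>0$ such that the following holds whenever $\hat f$ and $\sigma$ satisfy (5) with $\varepsilon\le\varepsilon_0$. If the execution phase starts at $x_{\rm init}$ or in $\mathcal X_f$, then (6) is feasible at every event, and the controller is admissible with threshold $\hat\delta$. Furthermore,
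$$H_k\ge\lambda^{-1}\log(1/\varepsilon)\ \text{ for all }k\quad\text{if }\lambda>0,\qquad H_0=\infty\quad\text{if }\lambda<0 .$$
□

The proof is in Appendix C.

### B. The minimal event rate

The lower bound turns the closed-loop behavior of an arbitrary controller into a loop. It rests on three lemmas, proved in Appendices D–F under Assumptions 1 and 2.

**Lemma 4.** (a) There is $C_1>0$ such that, for every path $\gamma$ and every integer $m\ge1$ with $|\gamma|\le m\le|\gamma|+2$, some loop $\gamma'$ of length $m$ satisfies
$$h(\gamma')\le h(\gamma)+C_1,\qquad \|\wedge^jA(\gamma')\|\le e^{C_1}\|\wedge^jA(\gamma)\|\quad(1\le j\le n).$$

(b) Each $\Lambda_j$ is nonincreasing, convex and continuous on $(c_0,\infty)$. □

By (a), $c_0$ is the optimal average cost without noise. The next lemma says that, inside a thin tube, nonlinear terms cannot conceal exponential growth of the Jacobian.

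**Lemma 5.** For every $\eta>0$ there are $\delta_\eta>0$ and $C_\eta$ with the following property. Fix inputs $u_0,\dots,u_{p-1}$, and let $\phi_i(y)$ be the noise-free state after $i$ steps from $y$. Suppose that every $y\in\mathbb B(y_0,\sigma)$ generates a path with
$$\|\phi_i(y)-\phi_i(y_0)\|\le2\delta_\eta\qquad(0\le i\le p).$$
Then $\log\|D\phi_p(y_0)\|\le L+\eta p+C_\eta$. □

For the determinant, no tube is needed.

**Lemma 6.** There is $C_2>0$ with the following property. Fix inputs $u_i$ and vectors $w_i$ with $\|w_i\|\le1$, and put $\phi_0(y)=y$ and $\phi_{i+1}(y)=f(\phi_i(y),u_i)+w_i$. For $s\ge0$, call $y$ *$s$-exceptional* if, for some $p\ge1$, we have $(\phi_i(y),u_i)\in\mathcal Z$ for all $i<p$ and
$$\log|\det D\phi_p(y)|>nL+2\log p+C_2+s .$$
In any ball of radius $\sigma$, the $s$-exceptional points fill a fraction less than $e^{-s}$ of the volume. □

**Theorem 2.** Let Assumptions 1 and 2 hold and let $c>c_0$. For every $\delta\in(0,\infty]$,
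$$\Lambda_n(c)^+\le\liminf_{\sigma\to0}L\,r_\delta(\sigma,c)\le\limsup_{\sigma\to0}L\,r_\delta(\sigma,c)\le\Lambda(c)^+ .\tag{8}$$
The upper bound is exact in the limit of small thresholds:
$$\lim_{\delta\to0}\ \liminf_{\sigma\to0}L\,r_\delta(\sigma,c)=\Lambda(c)^+ .\tag{9}$$
If $\Lambda(c)<0$, then for all small $\sigma$ some admissible controller has no event after $t_0$. □

*Proof.* Apply Theorem 1 with $\hat f=f$ and $\varepsilon=\sigma$. The threshold $1/L$ is eventually below $\delta$. Letting $\lambda\downarrow\Lambda(c)^+$ gives the upper bound, and taking $\lambda\in(\Lambda(c),0)$ gives the last claim.

For the lower bounds, fix $\eta>0$ and an admissible controller with event rate $r$. Constants may now depend on $\eta$. Decrease $\delta_\eta$ so that $h$ varies by at most $\eta$ between points of $\mathcal Z$ at distance at most $2\delta_\eta$. We treat two cases together:

- $j=n$, and the controller is arbitrary;
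- $j=1$, and the controller has threshold $\delta_\eta$.

We construct a noise sequence that vanishes except at event times and has the following property. For every event $t_k$ and every integer $m$ with $1\le m\le t_{k+1}-t_k$, some path $\gamma$ of length $m-1$ or $m-2$ satisfies
$$\begin{aligned}
\tfrac1j\log\|\wedge^jA(\gamma)\|&\le L+\eta m+C,\\
h(\gamma)&\le\sum_{t=t_k}^{t_k+m-1}h(x(t),u(t))+\eta m+C .
\end{aligned}\tag{10}$$
For $m=1$, a path of length zero will do, so we consider $m\ge2$.

Suppose that the noise before $t_k$ has been chosen. This fixes the plan and the predictions at $t_k$. Put $y_0=f(x(t_k),u(0|t_k))$. The choice of $w(t_k)$ places $x(t_k+1)$ at any point $y\in\mathbb B(y_0,\sigma)$.

*Case $j=n$.* Apply Lemma 6 to the inputs $u(1|t_k),u(2|t_k),\dots$, with $w_i=0$ and $s=0$. Choose $y$ that is not exceptional. Let $\gamma$ be the actual trajectory from time $t_k+1$ to time $t_k+m$. It is a path because the controller is admissible. Since $2\log m\le\eta m+C$, it satisfies (10).

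*Case $j=1$.* For each $y$ in the ball, let $m(y)\in\{1,2,\dots,\infty\}$ be the inter-event time that results when all later noise is zero. Choose $y$ to minimize $m(y)$.

For $m\le m(y)$, no point of the ball produces an event at the times $t_k+1,\dots,t_k+m-1$. At these times, all the resulting trajectories use the same inputs, satisfy the constraint and lie within $\delta_\eta$ of the same predictions. Let $\gamma$ be the path of length $m-2$ from the center $y_0$. Lemma 5 gives the first inequality in (10). The actual trajectory stays within $2\delta_\eta$ of $\gamma$, which gives the second.

Now fix $T$ and cut $\{0,\dots,T-1\}$ at the event times into $M(T)$ intervals. For each interval, (10) and Lemma 4(a) give a loop of the same length. Their concatenation $\Gamma_T$ is a loop of length $T$. By submultiplicativity of the norm,
$$\begin{aligned}
\tfrac1j\chi_j(\Gamma_T)&\le\eta+(L+C)\frac{M(T)}T,\\
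\bar h(\Gamma_T)&\le\frac1T\sum_{t<T}h(x(t),u(t))+\eta+C\frac{M(T)}T .
\end{aligned}$$
If $r<\eta/C$, then $\bar h(\Gamma_T)<c+3\eta$ for large $T$, and so $\Lambda_j(c+3\eta)\le\eta+(L+C)r$. Therefore every controller in the class satisfies
$$r\ge\min\left\{\frac\eta C,\ \frac{\Lambda_j(c+3\eta)-\eta}{L+C}\right\}.$$
Take the infimum over controllers, multiply by $L$, and let $\sigma\to0$ and then $\eta\to0$. By Lemma 4(b), the case $j=n$ gives the lower bound in (8), and the case $j=1$ gives (9). ∎

### C. Optimality of the learning-based controller

**Theorem 3.** Let Assumptions 1–3 hold with $x_{\rm init}=\bar x$, and let the inputs of Algorithm 1 be given. Let $c>c_0$ and $\lambda>\Lambda(c)^+$. For all small $\sigma$, Algorithm 1 is admissible with threshold $2/L$, and
$$M(T)\le C\,L^{(n+1)n_u+1}+\frac{\lambda T}{L}$$
for every $T$ and every noise sequence. If $\Lambda(c)<0$, it solves exactly one OCP. □

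*Proof.* Choose $\lambda'\in(\Lambda(c)^+,\lambda)$. By Lemmas 1 and 3, for small $\sigma$ the learning phase is safe and ends in $\mathcal X_f$. It yields (5) with $\varepsilon\le\varepsilon_0$, $\hat\delta\le2/L$ and $\log(1/\varepsilon)\ge\lambda'L/\lambda$. Theorem 1 with $\lambda'$ then gives admissibility and $H_k\ge L/\lambda$. If $\Lambda(c)<0$, apply it with a negative $\lambda'>\Lambda(c)$ instead. ∎

**Remark 1.** Theorem 1 also quantifies the decrease observed in [1]. Suppose that $N=(\nu q)^d$ data cover a fixed cube as in Lemma 2, where $q\to\infty$ and $q\le3L/\log L$. Then
$$\log(1/\varepsilon)\ge(1-o(1))\min\{L,\tfrac12q\log q\}.$$
The event rate is therefore $O\big(1/(N^{1/d}\log N)\big)$ in this range, and $N=O\big((L/\log L)^d\big)$ such data suffice for the rate $(\Lambda(c)^++o(1))/L$. □

## VI. Construction of optimal loops via twisting

The quantity $\Lambda$ involves products of matrices. The quantity $\Lambda_n$ is additive along the orbit:
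$$\Lambda_n(c)=\frac1n\inf\left\{\frac1{|\gamma|}\sum_{i<|\gamma|}\log|\det D_xf(x_i,u_i)|:\ \gamma\text{ a loop},\ \bar h(\gamma)<c\right\}.\tag{11}$$
This section gives a condition under which the two coincide.

### A. Twisting plants

**Definition 3.** The plant is *$j$-rigid* if there are complementary subspaces $E,E'\subset\mathbb R^n$, with $\dim E=j$, such that $A(\gamma)E\cap E'=\{0\}$ for every loop $\gamma$. Every plant is $n$-rigid. Let $j_*\ge1$ be the least index of rigidity. The plant is *twisting* if $j_*=n$. □

Every scalar plant is twisting. So is every plant in which any line can be mapped to any other by the Jacobian of a loop.

**Proposition 1.** Under Assumptions 1 and 2, $\Lambda(c)=\Lambda_{j_*}(c)$ for all $c>c_0$. □

*Proof.* It suffices to show $\Lambda\le\Lambda_{j_*}$. Put $\chi_0=0$, and for $1\le j<n$ let
$$\Delta_j=2\chi_j-\chi_{j-1}-\chi_{j+1}\ge0 .$$
This is the gap between the $j$th and the $(j+1)$th exponent.

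*Step 1: lowering one partial sum.* Let $\gamma$ be a loop of length $p$ with $\Delta_j=\Delta_j(\gamma)>0$ for some $j<j_*$, and put $A=A(\gamma)$. Let $E$ be the real invariant subspace of the $j$ eigenvalues of largest modulus. Let $E'$ be that of the remaining ones, and let $\pi$ project onto $E$ along $E'$.

The matrix $B=\wedge^jA$ has a simple dominant eigenvalue $\mu$, with spectral projection $\Pi=\wedge^j\pi$. Its other eigenvalues have modulus at most $|\mu|e^{-p\Delta_j}$. Hence
$$B^q=\mu^q\Pi+B^q(I-\Pi),\qquad \|B^q(I-\Pi)\|\le|\mu|^qe^{-qp\Delta_j+o(q)} .$$

The plant is not $j$-rigid, so some loop $\gamma_R$ has a Jacobian $R$ with $RE\cap E'\ne\{0\}$. Then $\pi R\pi$ has rank less than $j$, and $\Pi(\wedge^jR)\Pi=0$. The leading term of $B^q(\wedge^jR)B^q$ vanishes, which leaves
$$\|\wedge^j(A^qRA^q)\|\le|\mu|^{2q}e^{-qp\Delta_j+o(q)} .$$

Let $\gamma^{(q)}$ consist of $q$ copies of $\gamma$, then $\gamma_R$, then $q$ more copies of $\gamma$. Its length is $2qp+O(1)$. As $q\to\infty$,
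$$\begin{gathered}
\bar h(\gamma^{(q)})\to\bar h(\gamma),\qquad \limsup\chi_i(\gamma^{(q)})\le\chi_i(\gamma)\ \text{ for all }i,\\
\limsup\chi_j(\gamma^{(q)})\le\chi_j(\gamma)-\Delta_j/2 .
\end{gathered}\tag{12}$$

*Step 2: closing all gaps.* Let $\mathcal P$ be the closure of the set of vectors $(\bar h,\chi_1,\dots,\chi_n)$ of loops. It is compact. Fix a loop $\gamma_0$ with $\bar h(\gamma_0)<c$. Let $v$ minimize $\chi_1+\dots+\chi_n$ over the points of $\mathcal P$ with
$$\bar h\le\bar h(\gamma_0),\qquad \chi_{j_*}\le\chi_{j_*}(\gamma_0).$$

Suppose that $\Delta_j(v)>0$ for some $j<j_*$. Apply (12) to loops whose vectors converge to $v$, and pass to a limit point. This point has the same cost as $v$, no larger $\chi_i$, and a strictly smaller $\chi_j$. That contradicts minimality.

Hence all these gaps vanish at $v$, and
$$\chi_1(v)=\chi_{j_*}(v)/j_*\le\chi_{j_*}(\gamma_0)/j_* .$$
Loops whose vectors converge to $v$ eventually have mean cost below $c$. Thus $\Lambda(c)\le\chi_{j_*}(\gamma_0)/j_*$. Take the infimum over $\gamma_0$. ∎

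### B. The event rate for arbitrary triggering rules

We call the constraint *regular* if every sequence that satisfies the definition of a path with $\overline{\mathcal Z}$ in place of $\mathcal Z$ is a limit of paths of the same length.

**Theorem 4.** Let Assumptions 1 and 2 hold, let the plant be twisting, and let $c>c_0$.

(a) For every $\delta\in(0,\infty]$,
$$\lim_{\sigma\to0}\ \log(1/\sigma)\,r_\delta(\sigma,c)=\Lambda_n(c)^+,$$
with $\Lambda_n$ given by (11). If $\Lambda_n(c)<0$, one event suffices for all small $\sigma$.

(b) Suppose also that the constraint is regular, and let $\lambda<\Lambda_n(c)$. Let the $w(t)$ be independent and uniform on $\mathbb B(0,\sigma)$. For all small $\sigma$, every admissible controller given by Borel maps satisfies
$$\liminf_{T\to\infty}M(T)/T\ge\lambda/L\qquad\text{almost surely.}$$
□

Part (a) follows from Theorem 2 and Proposition 1. Part (b) is proved in Appendix G. For twisting plants, Algorithm 1 is therefore optimal to first order among all event-triggered controllers, including those that know $f$.

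### C. A test for twisting

**Proposition 2.** Let Assumptions 1 and 2 hold and let $1\le j<n$. The plant is not $j$-rigid if both of the following conditions hold.

1. There is a continuous family of closed paths $\gamma_\tau$, $\tau\in[0,1]$, joined from and to $\bar x$ by continuous families of paths, each family having a fixed length. The $j$th and $(j+1)$th eigenvalues of $A(\gamma_\tau)$ form a nonreal conjugate pair. No other eigenvalue has the same modulus, and the argument in $(0,\pi)$ of this pair is not constant in $\tau$.
2. Either $n=2$, or the matrices $\wedge^jA(\gamma)$ of all loops have no common invariant subspace other than $\{0\}$ and $\wedge^j\mathbb R^n$. □

The proof is in Appendix H.

## VII. Illustrative examples

### A. A twisting plant with a single input

For $0<\beta\le2$, consider
$$x_1^+=x_2,\qquad x_2^+=3x_2-x_2^3-\beta x_1-\tfrac23x_1^3+u,$$
with $\mathcal Z=(-2,2)^2\times(-14,14)$, $x_{\rm init}=\bar x=0$ and $h=\|x\|^2$.

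The map is injective in $x$, and $\det D_xf=\beta+2x_1^2$. The next value of $x_2$ can be placed anywhere in $[-2,2]$ with $|u|<14$. Hence Assumptions 1 and 2 hold with $\ell=2$, and $c_0=0$. The constraint is regular, as one sees by shrinking the constrained states and the last input of a boundary path slightly towards zero.

At the equilibrium $(y,y)$, the Jacobian has trace $3(1-y^2)$ and determinant $\beta+2y^2$. For $y\in[1,1.1]$, its eigenvalues are nonreal and their argument varies. By Proposition 2, the plant is twisting. The determinant is smallest at the origin, so Theorem 4 gives
$$\lim_{\sigma\to0}\ \log(1/\sigma)\,r_\infty(\sigma,c)=\tfrac12(\log\beta)^+\qquad\text{for every }c>0 .$$

For $\beta=3/2$, the optimal constant is about $0.20$. The plan that rests at the origin has exponent $\log\frac{3+\sqrt3}2\approx0.86$. Rare excursions of arbitrarily small average cost thus lower the constant by a factor of more than four.

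For $\beta=1/2$, every equilibrium is open-loop unstable. If $y^2>1/4$, the determinant exceeds one. Otherwise the characteristic polynomial takes the negative value $5y^2-3/2$ at $1$, so it has a root above one. Nevertheless, for every $c>0$ and all small $\sigma$, a single input sequence satisfies the constraint forever with mean-square error at most $c$.

### B. A plant for which the threshold matters

Without twisting, the upper bound in (8) need not be exact for $\delta=\infty$. Embed $(\mathbb R/2\pi\mathbb Z)\times\{\zeta\in\mathbb C:|\zeta|<4\}$ in $\mathbb R^3$ as a solid torus. Consider the controlled solenoid map
$$(\theta,\zeta)\mapsto\big(2\theta+u_1,\ \tfrac14\zeta+\tfrac12e^{i\theta}+u_2\big),$$
with constraints $|\zeta|<1$, $|u_1|<4$ and $|u_2|<2$, where $u_2\in\mathbb C$. Extend it smoothly outside a neighborhood of $\overline{\mathcal Z}$, and let $h=0$ and $c>0$.

Assumptions 1 and 2 hold with $x_{\rm init}=\bar x=(0,0)$ and $\ell=1$. Every loop has top exponent $\log2$, so $\Lambda(c)=\log2$. Yet $u\equiv0$ keeps $|\zeta|\le3/4+O(\sigma)$, and therefore $r_\infty(\sigma,c)=0$ for small $\sigma$.

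## VIII. Conclusion

For smooth invertible controllable plants, we determined the small-noise trade-off between average cost and event rate. With small prediction-error thresholds, it is governed by the least top Lyapunov exponent that the inputs can produce. For twisting plants, it is governed by volume growth alone, whatever the triggering rule. Under an SE-kernel norm bound, a GP controller that starts from a locally stabilized equilibrium attains the same rate. Two questions remain open here: the exact rate for non-twisting plants with unrestricted triggers, and the order of the rate when $\Lambda(c)=0$.

## Appendix

### A. Proofs of Lemmas 1 and 2

The $j$th component of $f(z)-\hat f(z)$ equals $\langle g_j,\psi_z\rangle_{\mathcal H}-\sum_ia_i(z)w_{i,j}$. By the Cauchy–Schwarz inequality and (1), its modulus is at most
$$b\|\psi_z\|_{\mathcal H}+\sigma\sqrt N\,\|a(z)\|\le\sqrt{b^2+N}\,s_N(z).$$
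This proves Lemma 1.

For Lemma 2 we use the following result [20, Lemma 1]. There are $\nu\in\mathbb N$ and $C_d$, depending only on $d$, with this property. If a subset $Y$ of a cube $Q$ meets each of its $(\nu q)^d$ equal subcubes, then every polynomial $\mathsf p$ of degree less than $q$ satisfies
$$\sup_Q|\mathsf p|\le C_d^q\sup_Y|\mathsf p| .$$

Fix $z\in\mathcal Z$ with $s_N(z)>0$, and put $\psi=\psi_z/s_N(z)$. By (1),
$$\|\psi\|_{\mathcal H}\le1,\qquad |\psi(z_i)|\le\sigma,\qquad \psi(z)=s_N(z).$$
At any point, the $q$th derivative along a vector $v$ is a functional on $\mathcal H$. Differentiating the kernel shows that its squared norm is
$$(2q-1)!!\,(v^\top Pv)^q\le2^qq!\,(v^\top Pv)^q .$$
Put $R=\max\{1,\operatorname{diam}\mathcal Z\}$, and let $\mathsf p$ be the Taylor polynomial of $\psi$ of degree $q-1$ at the center of $Q$. Then
$$\sup_{\mathcal Z}|\psi-\mathsf p|\le e_q:=(2\|P\|R^2)^{q/2}(q!)^{-1/2}.$$
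It follows that $\sup_Q|\mathsf p|\le C_d^q(\sigma+e_q)$.

By Chebyshev's extremal property, a univariate polynomial of degree at most $q$ that is bounded by one on $[-1,1]$ is bounded by $(2|t|)^q$ at any $|t|\ge1$. Apply this on the line through $z$ and the center of $Q$. We obtain
$$s_N(z)\le(2RC_d/\varrho)^q(\sigma+e_q)+e_q,$$
which proves Lemma 2. ∎

### B. Proof of Lemma 3

Since $\rho(\bar A+\bar BG)<1$, there are a norm $|\cdot|_*$ and $\theta\in(0,1)$ such that
$$|x^+-\bar x|_*\le\theta|x-\bar x|_*+C(\|v\|+\sigma)$$
for $x$ near $\bar x$ and small $v$. For small $\sigma$, the state and the input therefore stay within $O(\alpha)$ of the equilibrium, and the constraint holds.

After each waiting period, the state is within $O(\theta^L+\sigma)=o(L^{-2})$ of $\bar x$.

Let $\Phi$ map $(v_0,\dots,v_n)$ to the pair $(x_n,u_n)$ reached from $\bar x$ without noise. The pair $(\bar A+\bar BG,\bar B)$ is controllable, and $v_n$ changes only $u_n$. Hence $D\Phi(0)$ is onto, and $\Phi$ has a Lipschitz local right inverse. The image of $[-\alpha,\alpha]^{(n+1)n_u}$ thus contains a cube $Q\subset\mathcal Z$ of half-width $\varrho=\alpha/C$.

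Every point of $Q$ is within $O(\alpha/L)+o(L^{-2})=O(\alpha/L)$ of a stored input. Put $q=\lceil3L/\log L\rceil$. Since $q=o(L)$, each of the $(\nu q)^d$ subcubes of $Q$ contains a stored input when $\sigma$ is small.

Now $\log q!\sim3L$, so $(q!)^{-1/2}\le\sigma$. Also $q\log(C/\varrho)=o(L)$ and $\log N=O(\log L)$. Lemma 2 gives $\sigma\le\varepsilon\le\sigma e^{o(L)}$. In particular $\hat\delta^2\ge L^{-2}$, so the phase ends in $\mathcal X_f$. Its length is
$$(2\lceil L\rceil+1)^{(n+1)n_u}\,(n+1+\lceil L\rceil).$$
∎

### C. Proof of Theorem 1

Choose a loop $\gamma$ of length $p$, and a number $\lambda'$ with the sign of $\lambda$, such that $\bar h(\gamma)<c$ and $\chi_1(\gamma)<\lambda'<\lambda$.

*A candidate plan.* By Assumption 2(a) and the implicit function theorem, each $x$ in a small closed ball around $\bar x$ is joined to $\bar x$ by a path of length $n$ that depends continuously on $x$. For $x=x_{\rm init}$, use the path of Assumption 2(c). The candidate plan at $x$ follows this initial path and then repeats $\gamma$. Let $\xi_j$ be its noise-free states under $f$. All pairs $(\xi_j,u_j)$ lie in one compact subset of $\mathcal Z$.

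If $\lambda<0$, put $H=\infty$. If $\lambda>0$, let $H$ be the first time not less than $\lambda^{-1}\log(1/\varepsilon)$ at which a copy of $\gamma$ ends. In that case, for small $\varepsilon$,
$$H\le\lambda^{-1}\log(1/\varepsilon)+p\le1/\varepsilon .$$

*Error growth.* Consider any sequence with $x_0=x$ and $\|x_{j+1}-f(x_j,u_j)\|\le2\varepsilon$. Its error $x_j-\xi_j$ is $O(\varepsilon)$ along the initial path.

Choose a norm in which $A(\gamma)$ has operator norm less than $e^{p\lambda'}$. Let $E_i$ be the error in this norm after $i$ copies of $\gamma$. As long as $E_i$ and $\varepsilon$ are below a fixed constant, smoothness gives
$$E_{i+1}\le e^{p\lambda'}E_i+C\varepsilon,$$
and the error during that copy is at most $C(E_i+\varepsilon)$. Since $\lambda'\ne0$, induction yields
$$\|x_j-\xi_j\|\le C\varepsilon\max\{1,e^{\lambda'j}\}\qquad(j\le H).\tag{13}$$
The right side is $O(\varepsilon)$ if $\lambda<0$, and $O(\varepsilon^{1-\lambda'/\lambda})$ if $\lambda>0$. For small $\varepsilon$, it is small enough to justify the induction and is less than $\hat\delta^2$.

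*Feasibility.* Suppose that $X_i\times\{u_i\}\subset\mathcal Z$ for all $i<j$. By (5), each point of $X_j$ is the endpoint of a sequence of the above kind. Thus $X_j\subset\mathbb B(\xi_j,\hat\delta^2)$ by (13). For small $\varepsilon$ this gives $X_j\times\{u_j\}\subset\mathcal Z$, and the argument continues up to $H$.

Since $\hat x_j\in X_j$ and $2\hat\delta^2\le\hat\delta$, the threshold constraint holds. If $H$ is finite, then $\xi_H=\bar x$, so $X_H\subset\mathcal X_f$. By uniform continuity of $h$, the average in (6) is at most $\bar h(\gamma)+o(1)<c$. Hence, for some $\varepsilon_0$ independent of $\hat f$, the candidate is feasible at $x_{\rm init}$ and at every point of $\mathcal X_f$.

*Closed loop.* By (5), any feasible plan gives $x(t_k+j)\in X_j$. So the constraint holds, the error test does not fire early, and the next event, if there is one, occurs at $t_k+H_k$ in $\mathcal X_f$. Feasibility and the bound on $H_k$ follow by induction on $k$.

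Each finite plan has mean cost at most $c$ and length at most $1/\varepsilon$. An infinite plan has upper mean cost at most $c$. The controller is therefore admissible. ∎

### D. Proof of Lemma 4

(a) Put $p=|\gamma|$. If $p<2\ell$, let $\gamma'$ rest at the equilibrium for $m$ steps. Both costs are bounded, and $\|\wedge^jA(\gamma)\|\ge K^{-jp}$, so the claim follows.

If $p\ge2\ell$, then $x_\ell$ and $x_{p-\ell}$ are middle states of paths of length $2\ell$. Replace the first $\ell$ steps by a path from $\bar x$ to $x_\ell$. Replace the last $\ell$ steps by a path from $x_{p-\ell}$ to $\bar x$. Then rest for $m-p$ steps. The cost changes by a bounded amount. The Jacobian is multiplied on each side by a bounded number of matrices of norm at most $K$.

(b) Monotonicity is clear. Let $\gamma_1,\gamma_2$ be loops with $\bar h(\gamma_i)<c_i$, and let $\theta\in(0,1)$. Concatenate many copies of $\gamma_1$ with many copies of $\gamma_2$, so that the fraction of time spent on $\gamma_1$ tends to $\theta$. The mean cost is eventually below $\theta c_1+(1-\theta)c_2$. By submultiplicativity and Gelfand's formula, the upper limit of $\chi_j$ is at most $\theta\chi_j(\gamma_1)+(1-\theta)\chi_j(\gamma_2)$. So $\Lambda_j$ is convex. Being finite on an open interval, it is continuous there. ∎

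### E. Proof of Lemma 5

Choose an integer $s\ge2$ with $\log(K+1)\le\eta s$. We first record an interpolation inequality. Let $\varphi:[-1,1]\to\mathbb R^n$ be smooth with $\|\varphi\|_\infty\le1$, and put $\omega=\max\{1,\|\varphi^{(s)}\|_\infty\}$. Then
$$\|\varphi^{(l)}\|_\infty\le B_s\,\omega^{l/s}\qquad(1\le l<s),\tag{14}$$
where $B_s$ depends only on $s$ and $n$.

Indeed, each point of $[-1,1]$ is an endpoint of a subinterval of length $\omega^{-1/s}$. On that subinterval, the Taylor polynomial of degree $s-1$ at the point is bounded by $2$. After rescaling the subinterval to unit length, equivalence of norms on polynomials bounds its coefficients. This is (14).

Put $\vartheta=2\delta_\eta\le1$. For a unit vector $v$, define
$$\varphi_i(\tau)=\frac{\phi_i(y_0+\tau\sigma v)-\phi_i(y_0)}{\vartheta},\qquad \omega_i=\max\{1,\|\varphi_i^{(s)}\|_\infty\}.$$
By hypothesis, $\|\varphi_i\|_\infty\le1$ for $i\le p$. Also $\omega_0=1$, because $\varphi_0$ is linear.

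Faà di Bruno's formula gives
$$\varphi_{i+1}^{(s)}=\sum_{\mathcal S}\vartheta^{|\mathcal S|-1}\,D_x^{|\mathcal S|}f\big[\varphi_i^{(|S|)}:S\in\mathcal S\big],$$
where $\mathcal S$ runs over the partitions of $\{1,\dots,s\}$. The derivatives of $f$ are evaluated at points of $\mathcal Z$, so they are bounded.

The partition with one block contributes at most $K\omega_i$. The block sizes of any partition add up to $s$, so by (14) the other partitions contribute at most $C\vartheta\omega_i$ in total. Here $C$ depends only on $s$, $f$ and $\mathcal Z$.

Choose $\delta_\eta$ so that $C\vartheta\le1$. Then $\omega_p\le(K+1)^p$. By (14),
$$\sigma\|D\phi_p(y_0)v\|=\vartheta\|\varphi_p'(0)\|\le B_s(K+1)^{p/s}\le B_se^{\eta p}.$$
∎

### F. Proof of Lemma 6

Let $Y$ be a ball of radius $\sigma$. Let $Y_p$ be the set of $y\in Y$ with $(\phi_i(y),u_i)\in\mathcal Z$ for all $i<p$. By Assumption 1, $\phi_p$ is injective on $Y_p$. Its image lies in the compact set $f(\overline{\mathcal Z})\oplus\mathbb B(0,1)$, whose volume we call $V$. The change of variables formula gives
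$$\int_{Y_p}|\det D\phi_p(y)|\,dy\le V .$$
Put $C_2=\log(2V/\operatorname{vol}\mathbb B(0,1))$. By Markov's inequality, the points that are $s$-exceptional for a given $p$ fill at most a fraction $e^{-s}/(2p^2)$ of $Y$. The sum over $p$ is less than $e^{-s}$. ∎

### G. Proof of Theorem 4(b)

Fix $\eta>0$ and put $D(t)=\log|\det D_xf(x(t),u(t))|$. We bound $\sum_{t<T}D(t)$ from both sides.

*Lower bound.* Choose an integer $p_0$ with $(C_1+1)/p_0\le\eta$. For small $\sigma$, any $p_0$ consecutive steps of a noisy trajectory in $\mathcal Z$ can be matched by a path of length $p_0$ whose total cost and log-determinant differ from theirs by at most one. Otherwise a sequence of counterexamples with $\sigma\to0$ would accumulate at a noise-free sequence in $\overline{\mathcal Z}$, contradicting regularity.

Cut the trajectory into blocks of length $p_0$ and match each block. Close the matching paths by Lemma 4(a) and concatenate them. The resulting loops eventually have mean cost below $c+2\eta$. Hence
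$$\liminf_{T\to\infty}\frac1T\sum_{t<T}D(t)\ge n\Lambda_n(c+2\eta)-\eta .\tag{15}$$

*Upper bound.* The event times are stopping times for the filtration $\mathcal F_t$ generated by $w(0),\dots,w(t-1)$. Define
$$Z_k=\sup_{1\le p<t_{k+1}-t_k}\Big(\sum_{t=t_k+1}^{t_k+p}D(t)-nL-2\log p-C_2\Big)^+,$$
with $Z_k=0$ if $t_k=\infty$ or the range of $p$ is empty. This variable is $\mathcal F_{t_{k+1}}$-measurable.

Condition on $\mathcal F_{t_k}$ and on the noise after time $t_k$. Then $x(t_k+1)$ is uniform on a ball of radius $\sigma$. If $Z_k>s$, this point is $s$-exceptional for the planned inputs and the later noise. Lemma 6 gives $\Pr(Z_k>s\mid\mathcal F_{t_k})\le e^{-s}$, and so $\mathbb E[e^{Z_k/2}\mid\mathcal F_{t_k}]\le2$. It follows that
$$\Pr\Big(\sum_{k<m}Z_k>2m\Big)\le(2/e)^m .$$
By the Borel–Cantelli lemma, almost surely $\sum_{k<m}Z_k\le2m+O(1)$. Using $2\log p\le\eta p+C$, we obtain
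$$\sum_{t<T}D(t)\le(nL+C)M(T)+\eta T+O(1).$$
Together with (15), this gives almost surely
$$\liminf_{T\to\infty}\frac{M(T)}T\ge\frac{n\Lambda_n(c+2\eta)-2\eta}{nL+C}.$$
By Lemma 4(b), the claim follows on choosing first $\eta$ and then $\sigma$ small. ∎

### H. Proof of Proposition 2

Let $E,E'$ be complementary subspaces with $\dim E=j$. Choose nonzero $e\in\wedge^jE$ and $e'\in\wedge^{n-j}E'$. Define the real linear functional $\varphi(\omega)=\omega\wedge e'$ on $\wedge^j\mathbb R^n$. For invertible $R$, we have $RE\cap E'\neq\{0\}$ exactly when $\varphi((\wedge^jR)e)=0$.

Put $B_\tau=\wedge^jA(\gamma_\tau)$. Let $U_\tau$ and $U'_\tau$ be the $j$th exterior powers of the Jacobians of the connecting paths from and to $\bar x$. By condition 1, $B_\tau$ has two simple dominant eigenvalues $\zeta_\tau$ and $\bar\zeta_\tau$. The spectral projection $\Pi_\tau$ of $\zeta_\tau$ and the argument $\theta(\tau)$ of $\zeta_\tau$ are continuous. Since $\theta$ is not constant, there is $\tau_0$ such that $\theta$ is constant on no neighborhood of $\tau_0$.

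We claim that there are matrices $R_1,R_2$, each the identity or the $j$th exterior power of a loop Jacobian, such that
$$\kappa(\tau)=\varphi(R_2U'_\tau\Pi_\tau U_\tau R_1e)$$
is nonzero at $\tau_0$.

If $n=2$, take $R_1=R_2=I$. A nonzero real vector has a nonzero component along each of two conjugate eigenvectors, and a nonzero real functional annihilates neither of them.

Otherwise, condition 2 implies that the vectors $R_1e$ span $\wedge^j\mathbb R^n$ and that the functionals $\varphi\circ R_2$ span its dual. Since $U'_{\tau_0}\Pi_{\tau_0}U_{\tau_0}\ne0$, the claim follows.

Take a compact interval that is a neighborhood of $\tau_0$ in $[0,1]$ and on which $\kappa\ne0$. Uniformly on this interval, as $q\to\infty$,
$$|\zeta_\tau|^{-q}\,\varphi(R_2U'_\tau B_\tau^qU_\tau R_1e)=2\operatorname{Re}\big(\kappa(\tau)e^{iq\theta(\tau)}\big)+o(1).$$
For large $q$, the phase $q\theta+\arg\kappa$ ranges over an interval longer than $2\pi$. The left side is continuous and takes both signs, so it vanishes at some $\tau$. The Jacobian $R$ of the corresponding loop satisfies $RE\cap E'\ne\{0\}$. ∎
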